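\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\begin{document}

\begin{abstract}
This paper asks whether control barrier certificates, or any other discretization-free method, can avoid the curse of dimensionality in the formal synthesis of stochastic systems. We consider $n$ decoupled two-step delays with standard Gaussian noise and interval inputs, whose joint state must stay in one convex polytope over a finite horizon. We prove that it is PSPACE-complete to distinguish an optimal probability close to one from an optimal probability close to zero. This holds even if all data are integers bounded by a unary parameter $L$ and the polytope carries an inverse-polynomial margin. The same reduction gives two conditional worst-case lower bounds. Unless the polynomial hierarchy collapses, some instances can be kept safe with overwhelming probability, yet no certificate computed by a polynomial-size circuit proves probability $1/2$. Under the randomized exponential time hypothesis, there is a constant $c>0$ such that, for every large fixed $n$, no algorithm solves the problem in time $O(L^{cn^{1/8}})$; gridding takes time $L^{O(n)}$. As a by-product, multistage stochastic linear programs with independent right-hand sides are PSPACE-hard to approximate within a constant.
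\end{abstract}

\title[Safety Synthesis for Linear Gaussian Systems is PSPACE-Hard]{Approximate Safety Synthesis for Linear Gaussian Systems is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A basic task in formal synthesis is to find a control policy for a stochastic system, together with a guaranteed probability of meeting a temporal specification. Dynamic programming on a finite abstraction performs this task to any accuracy \cite{APLS08,SA13}, at a cost whose exponent is proportional to the dimension of the state.

Barrier certificates \cite{PJP07} need no grid. Jagtap, Soudjani, and Zamani \cite{JSZ21} used them to synthesize policies for discrete-time stochastic systems against linear temporal logic over finite traces (LTL$_F$). They observed that the search for a certificate of fixed degree is polynomial in the dimension, and therefore expected it to scale better than discretization. Later work has provided converse theorems \cite{XO26,Xue26}, convex designs \cite{FWPG25}, and time-varying certificates \cite{MLL26a,MLL26b}. These results do not say whether a \emph{small} certificate exists whenever a good policy does.

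For \emph{nonconvex} problems there is little hope. Sequential decisions with discrete choices are PSPACE-hard, even approximately \cite{Pap85,CFLS97}, and there are black-box lower bounds for general Lipschitz models \cite{CT89}. Nonconvex constraints also cause NP-hardness without any noise. The informative case is therefore that of linear dynamics, convex input sets, and a convex safe set.

For \emph{convex} problems the evidence has been encouraging. Without noise, staying in a polytope is a linear program. With noise, a given policy can be evaluated by simulation. For log-concave noise densities the optimal value functions are log-concave \cite{VO21}, so each step of dynamic programming is a convex problem. The lower bounds known to us come from stochastic programming and leave this case open. Two-stage linear programs are \#P-hard, but only at very high accuracy \cite{DS06,HKW16}. The PSPACE-hardness result in \cite{DS06} needs probabilities that depend on the decisions. Shapiro and Nemirovski \cite{SN05} argued, without a hardness proof, that multistage programs are intractable already at moderate accuracy. Exponential dependence on the dimension has been proved for dual dynamic programming algorithms \cite{ZS20}. On the positive side, there are efficient schemes for scalar states \cite{HN18} and for a fixed error per stage \cite{ZJ25}.

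To the best of our knowledge, this paper gives the first proof that the convex case is intractable at constant accuracy. The system is
\[
y(t+1)=u(t)+w(t),\qquad z(t+1)=y(t),
\]
with $y,z\in\R^n$, inputs in a box, and standard Gaussian noise. The specification is to remain in one polytope. The horizon, the number of inequalities, and all coefficients are bounded by a parameter $L$. We obtain three results.
\begin{itemize}
\item Distinguishing an optimal probability close to one from one close to zero is PSPACE-complete, even with an inverse-polynomial margin on the polytope (Theorem~\ref{thm:pspace}).
\item Unless $\PSPACE=\Sigma_3^p$, there are instances with optimal probability close to one for which no certificate of polynomial circuit size proves probability $1/2$ (Theorem~\ref{thm:size}). This concerns existence, so unlimited search time does not help.
\item Under the randomized exponential time hypothesis, the exponent of $L$ in the running time of any algorithm is $\Omega(n^{1/8})$ for fixed $n$ (Theorem~\ref{thm:eth}). Thus the growth of the exponent with the dimension is not an artifact of gridding.
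\end{itemize}
These are worst-case statements, and they do not exclude efficient methods for structured instances.

The difficulty in the proof is that convex constraints cannot force a controller to make a discrete choice, since it can always average two options. We start from the interactive proof for PSPACE \cite{LFKN92,Sha92,She92}, arranged so that the prover influences only four field elements of the verifier's memory. An average of prover strategies is then a small flow, as in the linear program for a Markov decision process \cite{Man60}, and gives no advantage. The nonconvexity that remains concerns only the coins, which the prover does not choose. We remove it by adding a large convex cost. The unavoidable part of this cost is the same for every policy and concentrates under repetition. Small-memory verifiers were studied in \cite{FL93}, and \cite{FK97} also turns the interactive proof into a convex problem, namely a zero-sum game with exponentially many strategies.

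Section~\ref{sec:prelim} states the problem. Section~\ref{sec:cbc} shows that a small certificate yields a policy that can be simulated. Section~\ref{sec:flow} turns Boolean formulas into flow problems, and Section~\ref{sec:encode} encodes these as safety specifications. The main theorems are proved in Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and standard facts}
We write $\one[\cdot]$ for an indicator and $\lfloor x\rfloor_S$ for the vector obtained by rounding each entry of $x$ down to a multiple of $2^{-S}$.

If $M$ is a sum of $T$ martingale differences bounded in absolute value by $b$, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\PP\{|M|>a\}\le 2\exp\big(-a^2/(2Tb^2)\big).
\end{equation}
By Gaussian concentration, \eqref{eq:azuma} also holds for $M=b\sum_{t=1}^T(|\omega_t|-\sqrt{2/\pi})$, where the $\omega_t$ are independent standard normal variables.

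The truth of quantified Boolean formulas with a 3-CNF matrix is PSPACE-complete. The class $\mathsf{MA}$ consists of languages with polynomial-length witnesses that can be checked in bounded-error randomized polynomial time. The inclusion $\mathsf{MA}\subseteq\Sigma_2^p$ holds relative to every oracle, so $\mathsf{MA}^{\mathsf{NP}}\subseteq\Sigma_3^p$; see \cite{AB09}.

The \emph{randomized exponential time hypothesis} (rETH) states that, for some $\epsilon>0$, no bounded-error randomized algorithm decides 3-SAT with $s$ variables in time $O(2^{\epsilon s})$. We use the following consequence.

\begin{theorem}[\cite{CIKP08,IPZ01}]\label{thm:unique}
Assume rETH. There is $a_0>0$ such that no bounded-error randomized algorithm decides, in time $O(2^{a_0s})$, the satisfiability of 3-CNF formulas with at most $s$ variables, at most $s$ clauses, and at most one satisfying assignment.
\end{theorem}
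Without the bound on the clauses, this is proved in \cite{CIKP08}. For any $\epsilon>0$, the sparsification lemma of \cite{IPZ01} writes a formula in $s$ variables as a disjunction of at most $2^{\epsilon s}$ formulas in the same variables, each with $O_\epsilon(s)$ clauses. Each of them again has at most one solution, which gives the form above.

\subsection{Discrete-time stochastic control systems}
The system $\mathfrak S_n$ has state $x=(y,z)\in\R^n\times\R^n$ and dynamics
\begin{equation}\label{eq:sys}
y(t+1)=u(t)+w(t),\qquad z(t+1)=y(t),
\end{equation}
where $u(t)\in U=[-\bar u,\bar u]^n$ and the $w(t)$ are independent standard normal vectors. It consists of $n$ identical, non-interacting \emph{channels} $(y_i,z_i)$. A policy $\rho$ chooses $u(t)$ as a measurable function of $x(0),\ldots,x(t)$ and of a random seed independent of the noise.

Given a horizon $N$, an initial state $x_0$, and a set $\cP$, let
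\[
\vartheta(\cP):=\sup_\rho\ \PP^{x_0}_\rho\{x(t)\in\cP\text{ for all }0\le t\le N\}.
\]
This is the optimal probability of the LTL$_F$ formula $\square\,\mathsf{safe}$, where $\mathsf{safe}$ labels $\cP$.

\subsection{Problem formulation}
An \emph{instance} consists of positive integers $L,n,N,\bar u$, an integer matrix $H$, and integer vectors $h,x_0$. The number $L$ is written in unary. It bounds $n$, $N$, $\bar u$, the number of rows of $H$, and the absolute values of all entries. We set
\[
\cP:=\{x\mid Hx\le h\},\qquad \cP^{\pm}:=\{x\mid Hx\le h\pm1\},
\]
where $\pm1$ is added to every row, and we require $\cP^+\subseteq[-L,L]^{2n}$. Passing from $\cP$ to $\cP^\pm$ moves each bounding hyperplane by at least $1/(2L^2)$ in the maximum norm.

\begin{problem}\label{prob}
Call an instance \emph{positive} if $\vartheta(\cP^-)\ge3/4$ and \emph{negative} if $\vartheta(\cP^+)\le1/4$. Given an instance that is one of the two, decide which.
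\end{problem}

This asks much less than synthesis. It is solved by any method that approximates $\vartheta(\cP)$ within $1/5$. It is also solved by any sound method that certifies probability $1/2$ for $\cP$ whenever probability $3/4$ is achievable for the smaller set $\cP^-$. Discretization gives the following upper bounds.

\begin{lemma}\label{lem:upper}
Problem~\ref{prob} can be solved in time $L^{O(n)}$, and also in space polynomial in $L$.
\end{lemma}
\begin{proof}
Let $\Delta=1/(4nL)$. In \eqref{eq:sys}, restrict the inputs to $\Delta\Z^n$ and round the noise down to $\Delta\Z^n$. Let $\hat\vartheta$ be the optimal probability that this grid system stays in $\cP$.

A controller of $\mathfrak S_n$ can imitate a grid policy by rounding the past noise. Conversely, a grid controller can imitate a policy of $\mathfrak S_n$ by drawing each $w(t)$ conditionally on its rounded value and rounding the resulting inputs. In both couplings the states differ by at most $2\Delta$ in each entry, so the vectors $Hx$ differ by at most $1$ in each entry. Hence $\vartheta(\cP^-)\le\hat\vartheta\le\vartheta(\cP^+)$.

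There are $L^{O(n)}$ grid inputs and safe grid states. The transition probabilities are products of Gaussian probabilities of intervals, and polynomially many bits of them suffice. Dynamic programming therefore finds $\hat\vartheta$ within $1/10$ in time $L^{O(n)}$. Evaluating the same recursion depth first uses polynomial space.
\end{proof}

\begin{remark}
The absence of noise in $z$ is inessential. Suppose that independent Gaussian noise of standard deviation $L^{-4}$ is added to each entry of $z(t+1)$. The controller gains only an independent source of randomness. Except with probability $\epsilon=2L^2e^{-L^4/2}$, no entry of $Hx(t)$ changes by more than $1$. The new optimal probability for $\cP$ thus lies in $[\vartheta(\cP^-)-\epsilon,\vartheta(\cP^+)+\epsilon]$, and approximating it still solves Problem~\ref{prob}.
\end{remark}

\section{Control Barrier Certificates}\label{sec:cbc}
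We allow certificates to depend on time and impose the decrease condition only on the safe set. The certificates of \cite{JSZ21} for the specification $\square\,\mathsf{safe}$ are a special case, so our lower bound applies to them.

\begin{definition}\label{def:cbc}
Measurable functions $B_0,\ldots,B_N:\R^{2n}\to[0,\infty)$ form a \emph{control barrier certificate} with constants $\gamma,c\ge0$ if $B_0(x_0)\le\gamma$, every $B_t$ is at least $1$ outside $\cP$, and for all $t<N$ and $x=(y,z)\in\cP$ there is $u\in U$ with
\[
\E[B_{t+1}(u+w,y)]\le B_t(x)+c.
\]
\end{definition}
Stopping the process when it first leaves $\cP$ gives the usual bound $\gamma+cN$ on the probability of failure. We measure the size of a certificate without reference to a template.

\begin{definition}\label{def:size}
A certificate has \emph{size at most $S$} if a Boolean circuit with at most $S$ gates maps $(t,\lfloor x\rfloor_S)$ to a number within $1/(100N)$ of $\min\{B_t(x),1\}$ whenever $\|x\|_\infty\le L+1$. A policy has \emph{size at most $S$} if such a circuit computes $u(t)\in U\cap2^{-S}\Z^n$ from $t$ and $\lfloor x(0)\rfloor_S,\ldots,\lfloor x(t)\rfloor_S$.
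\end{definition}

\begin{remark}\label{rem:templates}
A polynomial has size polynomial in $L$ if its degree, its number of terms, and the bit lengths of its coefficients are polynomial in $L$. The same holds for minima and maxima of polynomially many such polynomials, and for ReLU networks with rational weights and polynomial description length. Indeed, these functions can be evaluated efficiently and have Lipschitz constants at most $2^{\mathrm{poly}(L)}$ on the box.
\end{remark}

Definition~\ref{def:cbc} does not ask the inputs to be computable. The next lemma shows that an NP oracle suffices to find them.

\begin{lemma}\label{lem:test}
There is a randomized algorithm with an NP oracle that receives an instance, a number $S$, and a circuit with at most $S$ gates, runs in time polynomial in $L$ and $S$, and has the following properties.
\begin{itemize}
\item[(i)] If the circuit represents a certificate with $\gamma+cN\le1/2$ as in Definition~\ref{def:size}, it accepts with probability at least $2/5$.
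\item[(ii)] If the instance is negative, it accepts with probability at most $3/10$, whatever the circuit.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\kappa=1/(100N)$. By increasing $S$, we may assume that $2nL\,2^{-S}\le\kappa$. If $\lfloor x\rfloor_S\in[-L,L]^{2n}$, let $\tilde B_t(x)$ be the output of the circuit clipped to $[0,1]$. Otherwise let $\tilde B_t(x)=1$.

Consider the following policy. At time $t$, draw fresh noise samples and choose $u\in U\cap2^{-S}\Z^n$ to minimize the sample mean of $\tilde B_{t+1}(u+w,y(t))$. There are exponentially many candidates for $u$. By \eqref{eq:azuma}, with polynomially many samples, all sample means are within $\kappa$ of their expectations except with probability $\kappa$. The oracle finds a minimizer by binary search.

Since $\lfloor u+w\rfloor_S=u+\lfloor w\rfloor_S$, the inputs and the rounded states depend only on rounded Gaussian variables. These can be sampled in polynomial time within total variation distance $1/100$ overall. The algorithm simulates one trajectory and accepts if $H\lfloor x(t)\rfloor_S\le h+1/2$ for all $t\le N$. Staying in $\cP$ implies acceptance, and acceptance implies staying in $\cP^+$. This proves (ii).

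For (i), put $\bar B_t=\min\{B_t,1\}$, so that $|\tilde B_t-\bar B_t|\le\kappa$ everywhere. If $x(t)\in\cP$, some $u\in U$ satisfies $\E[\bar B_{t+1}(u+w,y(t))]\le\bar B_t(x(t))+c$. Rounding $u$ shifts the Gaussian law by at most $\kappa$ in total variation. Minimizing the sample mean of $\tilde B_{t+1}$ costs at most $4\kappa$, and the event of a bad sample costs at most $\kappa$. Under our policy, therefore,
\[
\E[\bar B_{t+1}(x(t+1))\mid x(0),\ldots,x(t)]\le\bar B_t(x(t))+c+6\kappa\quad\text{if }x(t)\in\cP.
\]
Stopping at the first exit bounds the probability of failure by $\gamma+cN+6\kappa N\le0.56$. The algorithm accepts with probability at least $0.43$.
\end{proof}

\section{Decomposition into Sequential Flow Problems}\label{sec:flow}
We first reduce Boolean formulas to a game in which a player moves a token on a small graph. The legal moves may depend on coins tossed long ago.

\begin{definition}
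A \emph{coin game} $\cG$ consists of a set $V$ of $W$ vertices, a start vertex $v_0$, a number of steps $R$, and, for each $k\in\{1,\ldots,R\}$, an index $j(k)\in\{1,\ldots,k\}$ and two edge sets $E_k^0,E_k^1\subseteq V\times V$.

In step $k$, an independent fair coin $r_k\in\{0,1\}$ is revealed. The player then moves the token along an edge of $E_k^{r_{j(k)}}$, and loses if there is none. The player wins after $R$ moves. The maximal probability of winning is denoted by $\val(\cG)$.
\end{definition}

\noindent\textbf{Example 1.}
Let $V=\{0,1\}$, $R=2$, $E_1^0=E_1^1=V\times V$, and $E_2^b=\{(b,b)\}$. If $j(2)=1$, the player copies the first coin, and the value is $1$. If $j(2)=2$, the player must guess the second coin, and the value is $1/2$.\medskip

The next lemma is the protocol of \cite{LFKN92,Sha92}, with the degree reduction of \cite{She92}, written as a coin game.

\begin{lemma}\label{lem:game}
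Let $\Phi$ be a 3-CNF formula with at most $s$ variables and at most $s$ clauses, and let $q=2^\lambda\ge4$. Consider either of the following questions.
\begin{itemize}
\item[(a)] Given a quantifier for each variable, is the quantified formula true?
\item[(b)] Given that $\Phi$ has at most one satisfying assignment, does it have one?
\end{itemize}
In time polynomial in $s$ and $q$, one can construct a coin game with $W\le(2q)^4$ and $R=(4\lambda+2)Q+1$. Here $Q$ does not depend on $q$, with $Q\le5s^2$ in case (a) and $Q\le5s$ in case (b). The value of the game is $1$ if the answer is yes, and at most $1-(1-2/q)^Q$ if the answer is no.
\end{lemma}
\begin{proof}
Let $\F$ be a prime field with $q<|\F|<2q$. For a polynomial $p$ over $\F$ and a variable $a_i$, let $p^0,p^1$ be its restrictions to $a_i=0,1$. We use the operations
\begin{gather*}
\mathrm{Lin}_i\,p=(1-a_i)p^0+a_ip^1,\qquad \Sigma_i\,p=p^0+p^1,\\
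\forall_i\,p=p^0p^1,\qquad \exists_i\,p=1-(1-p^0)(1-p^1).
\end{gather*}
Each clause has a multilinear indicator polynomial $C$ in at most three variables. For each clause we also use the operation $p\mapsto C\cdot\mathrm{Lin}_i\,p$, where $a_i$ is one of its variables.

Start from the constant $1$. For each clause, apply its operation and then $\mathrm{Lin}_i$ for each of its variables. The result is multilinear and agrees with $\Phi$ on Boolean points. Next eliminate the variables from last to first. In case (a), apply $\forall_i$ or $\exists_i$, followed by $\mathrm{Lin}_1,\ldots,\mathrm{Lin}_{i-1}$. In case (b), apply $\Sigma_i$, which preserves multilinearity. Let $Q$ be the total number of operations; it obeys the stated bounds.

List the polynomials in reverse order as $p_0,\ldots,p_Q$. Then $p_Q=1$, and $p_0$ is the constant $1$ if the answer is yes and $0$ otherwise. Every $p_\nu$ has degree at most two in each variable. Moreover,
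\begin{equation}\label{eq:rec}
p_{\nu-1}(\mathbf a)=G_\nu\big(\mathbf a,\ p_\nu(\mathbf a|_{a_{i_\nu}=0}),\ p_\nu(\mathbf a|_{a_{i_\nu}=1})\big)
\end{equation}
for an index $i_\nu$ and an explicit function $G_\nu$ that reads at most three entries of $\mathbf a$.

The protocol maintains a point $\mathbf a$, initially $0$, and a claim $\chi\in\F$, initially $1$. In round $\nu=1,\ldots,Q$, the player chooses a univariate polynomial $\psi$ of degree at most two with
\begin{equation}\label{eq:check}
\chi=G_\nu(\mathbf a,\psi(0),\psi(1)).
\end{equation}
Then a uniform challenge $\zeta\in\{0,\ldots,q-1\}$ is drawn, and we set $a_{i_\nu}:=\zeta$ and $\chi:=\psi(\zeta)$. The player wins if all rounds are completed and finally $\chi=1$.

Let $\psi^*$ be the restriction of $p_\nu$ to the line through $\mathbf a$ in direction $i_\nu$. If $\chi=p_{\nu-1}(\mathbf a)$, then $\psi^*$ satisfies \eqref{eq:check} and keeps the claim correct. So the player always wins if $p_0=1$. If $\chi\ne p_{\nu-1}(\mathbf a)$, then \eqref{eq:rec} and \eqref{eq:check} force $\psi\ne\psi^*$. These polynomials agree on at most two challenges, so the claim stays incorrect with probability at least $1-2/q$. Hence, if $p_0=0$, the player loses with probability at least $(1-2/q)^Q$.

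It remains to realize the protocol on $V=\F^4$. The point $\mathbf a$ need not be stored. Each of its entries is either $0$ or the challenge of an earlier round, and which round this is does not depend on the play. A round starts at $(\chi,0,0,0)$ and consists of:
\begin{itemize}
\item $3\lambda$ steps that assemble the entries of $\mathbf a$ read by $G_\nu$ in the last three positions, one old coin at a time;
\item one step to $(\psi_0,\psi_1,\psi_2,0)$, for any coefficients satisfying \eqref{eq:check};
\item $\lambda$ steps with $j(k)=k$ that assemble $\zeta$ from new coins in the last position;
\item one step to $(\psi(\zeta),0,0,0)$.
\end{itemize}
In steps that need no coin we take $E_k^0=E_k^1$. A final step is legal only if $\chi=1$. The coins revealed outside the third phase are never read and do not help the player.
\end{proof}

We now let the player split the token into a flow and use illegal edges at a price. For a flow $f\in\R^{V\times V}$ and $b\in\{0,1\}$, define the \emph{illegal mass}
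\[
F_k^b(f):=\sum_{(v,v')\notin E_k^b}f(v,v').
\]
Let $g_k(v)$ be the least probability of losing from $v$ after step $k$, as a function of $r_1,\ldots,r_k$. Then $g_R=0$, $g_0(v_0)=1-\val(\cG)$, and
\begin{equation}\label{eq:bellman}
\begin{aligned}
g_{k-1}(v)&=\E[\tilde g_k(v)\mid r_1,\ldots,r_{k-1}],\\
\tilde g_k(v)&:=\min\{g_k(v')\mid(v,v')\in E_k^{r_{j(k)}}\},
\end{aligned}
\end{equation}
where the minimum of the empty set is $1$.

\begin{lemma}\label{lem:flow}
Let $\eta\ge0$ and let $f_1,\ldots,f_R\in\R^{V\times V}$ have entries at least $-\eta$. Put $\mu_0(v)=\one[v=v_0]$ and $\mu_k(v')=\sum_vf_k(v,v')$. Suppose that $|\sum_{v'}f_k(v,v')-\mu_{k-1}(v)|\le\eta$ for all $k$ and $v$. Then, for every coin sequence,
\begin{equation}\label{eq:flow}
\sum_{k=1}^RF_k^{r_{j(k)}}(f_k)\ge1-\val(\cG)+\sum_{k=1}^R\langle\mu_{k-1},\tilde g_k-g_{k-1}\rangle-3RW^2\eta.
\end{equation}
\end{lemma}
\begin{proof}
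For each pair $(v,v')$, the number $\one[(v,v')\notin E_k^{r_{j(k)}}]-\tilde g_k(v)+g_k(v')$ lies in $[0,2]$. Multiplying by $f_k(v,v')$ and summing gives at least $-2W^2\eta$. Replacing the row sums of $f_k$ by $\mu_{k-1}$ costs at most $W\eta$. Thus
\[
F_k^{r_{j(k)}}(f_k)\ge\langle\mu_{k-1},\tilde g_k\rangle-\langle\mu_k,g_k\rangle-3W^2\eta.
\]
Summing over $k$ yields \eqref{eq:flow}.
\end{proof}

If the flows are chosen causally, the last sum in \eqref{eq:flow} is a martingale by \eqref{eq:bellman}. Splitting the token therefore gains nothing on average.

\medskip\noindent\textbf{Example 1} (continued).
If $j(2)=2$, the player may send half of the mass to each vertex. Half of the mass then moves illegally in step 2, whatever the coin. This equals the expected illegal mass of a guess.

\section{Encoding as a Safety Specification}\label{sec:encode}
Fix a coin game $\cG$ and integers
\begin{equation}\label{eq:par}
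m\ge1,\qquad n\ge W^2+\lceil R/m\rceil+7,\qquad Z\ge\max\{Z_0,n,R,2^m\},
\end{equation}
where $Z_0$ is a sufficiently large absolute constant. The parameter $m$ is the number of coins stored in one real variable. We set
\[
K=2Z^3,\qquad\Lambda=Z^6,\qquad\eta=Z^{-7},\qquad N=1+Z^{27}R.
\]
The exponents have not been optimized.

\subsection{Time-varying constraints}
Divide the times $t=2,\ldots,N$ into $Z^{27}$ consecutive \emph{plays} of length $R$. There are at most $Z^{28}$ such times. Below, $k\in\{1,\ldots,R\}$ always denotes the position of $t$ in its play. Write $k-1=i(k)m+d(k)$ with $0\le d(k)<m$. Coin $k$ will be stored as binary digit $d(k)$ of variable $i(k)$. We denote digit $d$ of an integer $e$ by $e[d]$.

At time $t$ there is a real signal $\xi_t$ and a decision vector
\[
X_t=(f_t,b_t,a_t,\alpha_t,\beta_t,A_t)\in\R^{V\times V}\times\R\times\R^{\lceil R/m\rceil}\times\R^3 .
\]
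Its components are a flow, a reported coin, the stored coins, two charges, and the accumulated charge. Let $\mu^{\mathrm{in}}_t(v)=\one[v=v_0]$ if $k=1$, and $\mu^{\mathrm{in}}_t(v)=\sum_{v'}f_{t-1}(v',v)$ otherwise. The constraints at time $t$ are
\begin{align}
&0\le f_t\le1,\quad0\le b_t\le1,\quad|\xi_t|\le Z,\quad\textstyle\sum_{v'}f_t(v,v')=\mu^{\mathrm{in}}_t(v),\label{c1}\\
&a_{t,i}=\one[k>1]\,a_{t-1,i}+\one[i=i(k)]\,2^{d(k)}b_t,\label{c2}\\
&\alpha_t\ge\Lambda\xi_t+1-b_t,\qquad\alpha_t\ge-\Lambda\xi_t+b_t,\label{c3}\\
&\beta_t\ge2e\,a_{t,i(j(k))}-e^2+F_k^{e[d(j(k))]}(f_t)\qquad(e=0,\ldots,2^m-1),\label{c4}\\
&A_t=\one[t>2]\,A_{t-1}+K\alpha_t+\beta_t,\qquad A_t\le\Theta\ \text{ if }t=N.\label{c5}
\end{align}
They are imposed for all $v$ and $i$, and the integer $\Theta$ is defined below. All of them are linear in $(X_{t-1},X_t,\xi_t)$ with integer coefficients. We treat an equality as two inequalities.

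Constraints \eqref{c3} and \eqref{c4} replace two nonconvex operations: taking a sign and reading a digit. When $\Lambda|\xi_t|\ge1/2$, the least admissible $\alpha_t$ is $\Lambda|\xi_t|$ plus the distance from $b_t$ to $\one[\xi_t\ge0]$. When the stored value $a$ is an integer in $[0,2^m)$ and the flow has unit mass, the identity $2ea-e^2=a^2-(a-e)^2$ shows that the least admissible $\beta_t$ is $a^2$ plus the illegal mass.

Let $\omega_2,\ldots,\omega_N$ be standard normal variables. Let $(\cF_t)$ be a filtration such that $\omega_t$ is $\cF_t$-measurable and independent of $\cF_{t-1}$. A \emph{plan} consists of $\cF_t$-measurable vectors $X_t$ and signals
\[
\xi_t=\omega_t+\upsilon_t,
\]
where the offset $\upsilon_t$ is $\cF_{t-1}$-measurable. The offset models an attempt by the controller to bias the coin.

The \emph{true coin} at time $t$ is $\one[\omega_t\ge0]$, and it serves as $r_k$ in the current play. Let $e_t$ be the value that \eqref{c2} gives to $a_{t,i(j(k))}$ when all coins are reported truthfully. Then $0\le e_t<2^m$ and $e_t[d(j(k))]=r_{j(k)}$. The \emph{baseline charge}
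\[
D:=\sum_{t=2}^N\big(K\Lambda|\omega_t|+e_t^2\big)
\]
does not depend on the plan. We choose an integer $\Theta$ with
\begin{equation}\label{eq:theta}
\big|\Theta-\E[D]-Z^{26}/2\big|\le1.
\end{equation}
Since $\E|\omega_t|=\sqrt{2/\pi}$ and each $e_t$ is uniform on a known range, $\Theta$ can be computed in time polynomial in $Z$.

\subsection{Computation of probabilities}
\begin{lemma}\label{lem:tube}
\begin{itemize}
\item[(i)] If $\val(\cG)=1$, there is a plan with $\upsilon_t=0$, in which $X_t$ is a function of $\omega_2,\ldots,\omega_t$, with the following property. With probability at least $1-2^{-Z-1}$, it satisfies \eqref{c1}--\eqref{c5} at all times and all its entries are bounded by $Z^{38}$.
\item[(ii)] If $\val(\cG)\le1-1/Z$, then for every plan the probability that all these inequalities hold up to an additive error $\eta$ is at most $2^{-Z}$.
\end{itemize}
\end{lemma}
\begin{proof}
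Consider the event
\begin{equation}\label{eq:good}
\max_t|\omega_t|\le Z,\qquad|D-\E[D]|\le2Z^{25},\qquad K\sum_t\one[\Lambda|\omega_t|<\tfrac12]\le2Z^{25}.
\end{equation}
The first condition fails with probability at most $2Z^{28}e^{-Z^2/2}$. For the other two we apply \eqref{eq:azuma} with $a=Z^{25}$ three times:
\begin{itemize}
\item to the Gaussian part of $D$, with $T\le Z^{28}$ and $b=2Z^9$;
\item to the centered sums of $e_t^2$ over the independent plays, with $T=Z^{27}$ and $b=Z^3$;
\item to the centered last expression in \eqref{eq:good}, with $T\le Z^{28}$ and $b=K$; its mean before centering is at most $0.4KZ^{28}/\Lambda\le Z^{25}$.
\end{itemize}
Each application gives at most $2e^{-Z^4/8}$. For large $Z_0$, the event \eqref{eq:good} thus has probability at least $1-2^{-Z-1}$.

(i) Since $\val(\cG)=1$, some strategy wins for every coin sequence. In each play, let $f_t$ be the unit flow on the edge that this strategy chooses. Let $b_t$ be the true coin, define $a_t$ and $A_t$ by \eqref{c2} and \eqref{c5}, and put
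\[
\alpha_t=\max\{\Lambda|\omega_t|,1-\Lambda|\omega_t|\},\qquad\beta_t=e_t^2.
\]
Then \eqref{c3} holds. The right-hand side of \eqref{c4} equals $e_t^2$ for $e=e_t$, since the move is legal. For $e\ne e_t$ it is at most $e_t^2-(e-e_t)^2+1\le e_t^2$. Thus \eqref{c4} holds.

On the event \eqref{eq:good}, constraint \eqref{c1} holds as well. Since $\alpha_t\le\Lambda|\omega_t|+\one[\Lambda|\omega_t|<\frac12]$, we also have
\[
A_N\le D+2Z^{25}\le\E[D]+4Z^{25}\le\Theta\le Z^{38}.
\]
All charges are nonnegative, so the bound on the entries follows.

(ii) Put $\sigma_t=2\cdot\one[\omega_t\ge0]-1$. Let $\bar\upsilon_t$ be $\upsilon_t$ clipped to $[-3Z,3Z]$, and let $\bar\mu_t$ be $\mu_t^{\mathrm{in}}$ clipped entrywise to $[-2Z,2Z]$. Both are $\cF_{t-1}$-measurable. Define
\[
M:=\sum_{t=2}^N\Big(K\Lambda\sigma_t\bar\upsilon_t+\langle\bar\mu_t,\tilde g_k-g_{k-1}\rangle\Big),
\]
where $\tilde g_k$ and $g_{k-1}$ are evaluated at the true coins of the current play. By \eqref{eq:bellman}, the summands are martingale differences. They are bounded by $6Z^{10}+2Z^2\le7Z^{10}$. Hence \eqref{eq:azuma} gives
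\[
\PP\{M<-Z^{25}\}\le2e^{-Z^2/98}\le2^{-Z-1}.
\]

Suppose now that \eqref{eq:good} holds, that $M\ge-Z^{25}$, and that all constraints hold up to $\eta$. It suffices to derive a contradiction. By \eqref{c1} and \eqref{eq:good}, the clipping has no effect.

Fix a play. Let $\delta_t=|b_t-\one[\omega_t\ge0]|$, and let $\delta$ be the sum of the $\delta_t$ over this play. Use the first inequality in \eqref{c3} if $\omega_t\ge0$ and the second otherwise. Since $-\eta\le b_t\le1+\eta$, we get
\begin{equation}\label{eq:alpha}
\alpha_t\ge\Lambda|\omega_t|+\Lambda\sigma_t\upsilon_t+\delta_t-3\eta.
\end{equation}
By \eqref{c2}, $|a_{t,i(j(k))}-e_t|\le Z\delta+Z\eta$. Taking $e=e_t$ in \eqref{c4} therefore gives
\begin{equation}\label{eq:beta}
\beta_t\ge e_t^2+F_k^{r_{j(k)}}(f_t)-2Z^2\delta-(2Z^2+1)\eta.
\end{equation}
Multiply \eqref{eq:alpha} by $K$, add \eqref{eq:beta}, and sum over the play. The terms containing reporting errors contribute $(K-2Z^2R)\delta\ge0$ and can be dropped. We bound the total illegal mass by Lemma~\ref{lem:flow}, using $1-\val(\cG)\ge1/Z$.

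Including the error in \eqref{c5}, the errors per time step add up to at most
\[
(3K+2Z^2+1+3W^2+1)\eta\le7Z^3\eta.
\]
Over all times they amount to at most $7Z^{24}\le Z^{25}$. Summing over the $Z^{27}$ plays, we obtain
\[
A_N\ge D+Z^{26}+M-Z^{25}\ge\E[D]+Z^{26}-4Z^{25}>\Theta+\eta,
\]
where the last step uses \eqref{eq:theta}. This contradicts \eqref{c5}.
\end{proof}

\subsection{A single polytope}
We now remove the dependence on time and implement plans in the noisy system \eqref{eq:sys}.

\begin{theorem}\label{thm:reduction}
There is an absolute constant $c_1\in\mathbb N$ with the following property. Given a coin game $\cG$ and integers satisfying \eqref{eq:par}, one can compute in time $O(Z^{c_1})$ an instance with $n$ channels and $L=Z^{c_1}$ such that
\begin{align*}
\val(\cG)=1\ &\Longrightarrow\ \vartheta(\cP^-)\ge1-2^{-Z},\\
\val(\cG)\le1-1/Z\ &\Longrightarrow\ \vartheta(\cP^+)\le2^{-Z}.
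\end{align*}
\end{theorem}
\begin{proof}
\emph{The clock.} Append two entries $\tau_t,\theta_t$ to $X_t$, and pad it with unused entries to length $n-1$. Put $Y=Z^{57}$, which exceeds $N^2$ and $Z^{38}$. Write each inequality of \eqref{c1}--\eqref{c5} as $G\le0$. Let the integer $M_0\ge1$ bound all these affine functions $G$ on the box in which every variable lies in $[-Y,Y]$.

At every time $t$ we impose the same list of constraints. First, every entry of $(X_{t-1},X_t,\xi_t,\xi_{t+1})$ lies in $[-Y,Y]$. Second,
\begin{equation}\label{eq:clock}
\tau_t=\tau_{t-1}+1,\qquad\theta_t=\theta_{t-1}+2\tau_{t-1}+1.
\end{equation}
Third, for every $t'\in\{2,\ldots,N\}$ and every inequality $G\le0$ belonging to time $t'$,
\begin{equation}\label{eq:switch}
G(X_{t-1},X_t,\xi_t)\le M_0\,(\theta_t-2t'\tau_t+t'^2).
\end{equation}
If $\tau_t=t$ and $\theta_t=t^2$, the right-hand side is $M_0(t-t')^2$. So \eqref{eq:switch} is the original inequality when $t'=t$, and it holds throughout the box when $t'\ne t$.

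Conversely, suppose that $\tau_0=\theta_0=0$ and that \eqref{eq:clock} and \eqref{eq:switch} hold at all times up to an error $\eta'$. By induction, $|\tau_t-t|\le t\eta'$ and $|\theta_t-t^2|\le t^2\eta'$. Taking $t'=t$ shows that the original inequalities hold up to $(3M_0N^2+1)\eta'$. This is at most $\eta$ for
\[
\eta'=2/J,\qquad J:=8M_0N^2Z^7.
\]

\emph{The instance.} Write each inequality in the new list as $\tilde G\le0$. Let the integer $M_1\ge1$ bound the sum of the absolute values of the coefficients of each $\tilde G$. Put $\Gamma=2JM_1Z$ and $\bar u=\Gamma Y$. We call the first channel the \emph{coin channel} and the others \emph{registers}. We read the state as
\begin{equation}\label{eq:read}
y(t)=(\xi_{t+1},\ \Gamma X_t),\qquad z(t)=(\xi_t,\ \Gamma X_{t-1}),
\end{equation}
which is consistent with $z(t+1)=y(t)$. The initial state has $\tau_{-1}=-1$, $\theta_{-1}=1$, and all other entries zero.

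Define $\cP$ by the inequalities $J\Gamma\tilde G\le\Gamma$. They have integer coefficients in the state variables, and
\begin{equation}\label{eq:margins}
\text{all }\tilde G\le\frac1{2J}\ \Longrightarrow\ x\in\cP^-,\qquad x\in\cP^+\ \Longrightarrow\ \text{all }\tilde G\le\frac2J .
\end{equation}
The number of inequalities, all coefficients, the radius of $\cP^+$, and the construction time are bounded by fixed powers of $Z$. We take $c_1$ to exceed all these exponents.

\emph{The case $\val(\cG)=1$.} Take the plan of Lemma~\ref{lem:tube}(i), extend it by zero to $t\le1$, and append the exact clock $(t,t^2)$. Denote the result by $X_t^*$. At time $t-1$, apply input $0$ to the coin channel and input $\Gamma X^*_t$, clipped to the input bounds, to the registers.

For $t\ge2$ the signal is then $\xi_t=w_1(t-2)=:\omega_t$. It equals $y_1(t-1)$, so it is known at time $t-1$ and the policy is causal. Except with probability $2nNe^{-Z^2/2}\le2^{-Z-1}$, all noise entries are bounded by $Z$. On this event and the event of Lemma~\ref{lem:tube}(i), no input is clipped and the values $X_t^*$ satisfy every $\tilde G\le0$ for $0\le t\le N$. The values read in \eqref{eq:read} differ from them by at most $Z/\Gamma$ in each entry. Hence $\tilde G\le M_1Z/\Gamma=1/(2J)$, and the trajectory stays in $\cP^-$.

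\emph{The case $\val(\cG)\le1-1/Z$.} Fix any policy. Put $\omega_t=w_1(t-2)$ and $\upsilon_t=u_1(t-2)$, so that $\xi_t=\omega_t+\upsilon_t$. Let $\cF_t$ be generated by the seed, the register noise at all times, and $\omega_2,\ldots,\omega_t$. Then $\omega_t$ is independent of $\cF_{t-1}$.

The input $u(t-1)$ depends only on the seed and on $w(0),\ldots,w(t-2)$, so it is $\cF_t$-measurable. Consequently, the vector $X_t$ read in \eqref{eq:read} is $\cF_t$-measurable, and $\upsilon_t$ is $\cF_{t-1}$-measurable. The trajectory thus defines a plan. If it stays in $\cP^+$, then by \eqref{eq:margins} and the choice of $J$ this plan satisfies \eqref{c1}--\eqref{c5} up to $\eta$. By Lemma~\ref{lem:tube}(ii), this has probability at most $2^{-Z}$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}
Throughout this section, $c_0:=1/c_1$.

\subsection{Growing dimension}
\begin{theorem}\label{thm:pspace}
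Problem~\ref{prob} is PSPACE-complete. It remains PSPACE-hard under the stronger promise that either
\[
\vartheta(\cP^-)\ge1-2^{-L^{c_0}}\qquad\text{or}\qquad\vartheta(\cP^+)\le2^{-L^{c_0}}.
\]
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:upper}. Given a quantified formula, apply Lemma~\ref{lem:game}(a) with $q$ the power of two in $[4Q,8Q)$. The game has polynomial size. Its value is $1$ if the formula is true, and at most $2Q/q\le1/2$ otherwise. Now apply Theorem~\ref{thm:reduction} with $m=1$, $n=W^2+R+7$, and $Z=\max\{Z_0,n\}$.
\end{proof}

Hardness of a search problem is compatible with the existence of short solutions. Since the problem here is hard for PSPACE, we can exclude these too.

\begin{theorem}\label{thm:size}
Suppose that $\PSPACE\ne\Sigma_3^p$. For every $d\in\mathbb N$, there are infinitely many instances with $\vartheta(\cP^-)\ge1-2^{-L^{c_0}}$ that have neither
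\begin{itemize}
\item[(i)] a control barrier certificate of size at most $L^d$ with $\gamma+cN\le1/2$, nor
\item[(ii)] a policy of size at most $L^d$ that stays in $\cP$ with probability at least $1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that, for some $d$, all but finitely many such instances have one of the two. We give an $\mathsf{MA}^{\mathsf{NP}}$ protocol for quantified Boolean formulas.

The verifier computes the instance of Theorem~\ref{thm:pspace} and handles the finitely many exceptions by table lookup. The witness is a circuit with at most $L^d$ gates, declared to be a certificate or a policy. For a certificate, the verifier runs the algorithm of Lemma~\ref{lem:test}. For a policy, it runs the same simulation and acceptance test, taking the inputs from the circuit and clipping them to $U$.

If the formula is true, some witness is accepted with probability at least $2/5$. If it is false, the instance is negative, and every witness is accepted with probability at most $3/10$. Repetition amplifies this gap. Hence $\PSPACE\subseteq\mathsf{MA}^{\mathsf{NP}}\subseteq\Sigma_3^p\subseteq\PSPACE$, a contradiction.
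\end{proof}

\begin{remark}
In the instances constructed for Theorem~\ref{thm:pspace}, $L$ is polynomial in $n$. Under the hypothesis of Theorem~\ref{thm:size}, none of the templates in Remark~\ref{rem:templates} can therefore certify all of the positive ones with a description length polynomial in the dimension. This includes the fixed-degree polynomials of \cite{JSZ21} with coefficients of polynomial bit length.
\end{remark}

\subsection{Fixed dimension}
Theorem~\ref{thm:pspace} leaves room for a running time such as $2^nL^{10}$, in which the dimension does not affect the exponent of the horizon or of the inverse margin. We exclude this by running the protocol over a field of constant size and storing many coins in each variable. Cheating is then detected only with exponentially small probability, but the exponent shrinks as the field grows.

\begin{theorem}\label{thm:eth}
Assume rETH. There are constants $c_2>0$ and $n_0$ such that, for every fixed $n\ge n_0$, no bounded-error randomized algorithm solves Problem~\ref{prob} for the system $\mathfrak S_n$ in time $O(L^{c_2n^{1/8}})$. In particular, Problem~\ref{prob} cannot be solved in time $f(n)L^{O(1)}$ for any function $f$.
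\end{theorem}
\begin{proof}
Let $a_0$ be as in Theorem~\ref{thm:unique}, and put $c_2=a_0/(120c_1)$. Given $n$, let $q=2^\lambda$ be the largest power of two with $(3q)^8\le n$, so that $n^{1/8}<6q$. Choose $n_0$ so that $n\ge n_0$ implies $q\ge\max\{4,20c_1/a_0\}$. We regard $n$ and $q$ as constants.

Take a formula as in Theorem~\ref{thm:unique}, with $s$ large, and apply Lemma~\ref{lem:game}(b). The game has $W\le(2q)^4$ and $R\le26\lambda s$. It has value $1$ if the formula is satisfiable. Otherwise, since $1-x\ge4^{-x}$ on $[0,1/2]$,
\[
1-\val(\cG)\ge(1-2/q)^{5s}\ge2^{-20s/q}.
\]
Put $m=\lceil s/q\rceil$ and $Z=2^{\lceil20s/q\rceil}$. Then
\[
W^2+\lceil R/m\rceil+7\le(2q)^8+26\lambda q+7\le(3q)^8\le n,
\]
and the remaining conditions in \eqref{eq:par} hold for all large $s$. Theorem~\ref{thm:reduction} gives an instance for $\mathfrak S_n$ that is positive if the formula is satisfiable and negative otherwise.

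The construction takes time $O(Z^{c_1})=O(2^{a_0s})$. An algorithm as in the statement would decide the instance in time
\[
O\big(L^{6c_2q}\big)=O\big(2^{120c_1c_2s}\big)=O(2^{a_0s}),
\]
contradicting Theorem~\ref{thm:unique}.
\end{proof}

\subsection{Multistage stochastic linear programs}
Section~\ref{sec:flow} alone gives a hardness result of the kind anticipated in \cite{DS06,SN05}, with decision-independent probabilities and constant accuracy.

\begin{corollary}
Consider multistage stochastic linear programs with relatively complete recourse, variables in $[0,1]$, and coefficients in $\{0,\pm1\}$, where the number of stages is part of the input. Suppose that the only randomness is one independent fair bit per stage in the right-hand side. It is PSPACE-hard to distinguish optimal expected cost $0$ from optimal expected cost at least $1/2$.
\end{corollary}
\begin{proof}
Take the game in the proof of Theorem~\ref{thm:pspace}. Stage $k$ has variables $f_k\in[0,1]^{V\times V}$, $b_k\in[0,1]^k$, and $\beta_k\in[0,1]$, and cost $\beta_k$. Impose the flow conditions of Lemma~\ref{lem:flow} with $\eta=0$, together with
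\[
b_k=(b_{k-1},r_k),\qquad\beta_k\ge F_k^1(f_k)-1+b_{k,j(k)},\qquad\beta_k\ge F_k^0(f_k)-b_{k,j(k)}.
\]
Every feasible history can be extended by leaving the mass in place and taking $\beta_k=1$. The flows have unit mass, so the least admissible $\beta_k$ is $F_k^{r_{j(k)}}(f_k)$. A strategy that always wins therefore has cost $0$. Taking expectations in \eqref{eq:flow} shows that every nonanticipative solution has expected cost at least $1-\val(\cG)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that approximate safety synthesis is PSPACE-complete for decoupled linear systems with Gaussian noise and a single convex safe set. Unless the polynomial hierarchy collapses, some feasible instances have no small control barrier certificate and no small policy. Under rETH, the exponent in the running time of every algorithm grows with the dimension, as it does for gridding. Under these hypotheses, a general synthesis method that scales polynomially must be conservative on some instances of this simple class.

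Two questions remain open here. First, our lower bound on the exponent is of order $n^{1/8}$, while the upper bound is of order $n$, so we have not shown that gridding is optimal. Second, our instances have an inverse-polynomial margin and a polytope that couples all channels. The results say nothing about margins that are a fixed fraction of the safe set or of the noise level, or about weakly coupled specifications. These are natural settings in which to look for scalable certificates.

\end{document}
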